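\documentclass{article}

\usepackage{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\AAA}{\mathcal A}
\newcommand{\Alg}{\texttt{RandAxes}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\REC}{\mathrm{REC}_d}
\newcommand{\tO}{\widetilde O}

\title{On Privately Learning Axis-Aligned Rectangles\\ with Basic Composition Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sadigurschi and Stemmer showed that axis-aligned rectangles over a finite grid
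$X^d$ can be learned with differential privacy from
$\tO(d\cdot(\log^*|X|)^{1.5})$ examples. Their proof, like the later one of
Cohen, Lyu, Nelson, Sarl\'os and Stemmer, treats the axes one after another,
deletes points along the way, and needs a dedicated privacy analysis to avoid
composing over $d$ steps. We give a short proof that needs no such analysis.
Our learner treats all axes at once, for $O(\log d)$ rounds. In each round every
example reports to a single random axis, favoring the axes that cut it off
before. Privacy follows from basic composition, and accuracy from the usual
multiplicative-weights inequality. All parameters of the original theorem are
matched or improved.
\end{abstract}

\section{Introduction}

Differential privacy asks that the result of a computation on personal data
look nearly the same whatever any one person contributed. Call two databases
\emph{neighboring} if one is obtained from the other by replacing a single row.

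\begin{definition}[\citealt{DMNS06}]
A randomized algorithm $\AAA$ is $(\eps,\delta)$-\emph{differentially private}
when the inequality
$\Pr[\AAA(S)\in F]\le e^{\eps}\Pr[\AAA(S')\in F]+\delta$
holds for all events $F$ and all neighboring $S,S'$.
\end{definition}

A \emph{private learner} \citep{KLNRS08} is a PAC learner that satisfies this
requirement with respect to its training sample. Axis-aligned rectangles are a
natural test case. Without privacy, one takes the bounding box of the positive
examples, and $O(d)$ examples suffice in dimension $d$. With privacy, the
obstacle is that one example may be extreme on all $d$ axes at once.

\begin{question}
How can one privately locate all the sides of a rectangle without paying for
privacy once per side?
\end{question}

\subsection{Existing and New Results}

In this introduction we suppress the accuracy, confidence and privacy
parameters. Over a finite grid $X^d$, the generic learner of \citet{KLNRS08}
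uses $O(d\log|X|)$ examples. \citet{BNS13} obtained
$\tO(d^3\cdot 8^{\log^*|X|})$, and the one-dimensional algorithm of
\citet{KLMNS20}, combined with advanced composition, gives
$\tO(d^{1.5}(\log^*|X|)^{1.5})$. \citet{SS21} then removed the extra $\sqrt d$.

\begin{theorem}[\citealt{SS21}, informal]\label{thm:informal}
Axis-aligned rectangles over $X^d$ can be learned with differential privacy from
$\tO\left(d\cdot(\log^*|X|)^{1.5}\right)$ examples.
\end{theorem}

The content of this theorem is a black-box reduction from $d$ dimensions to one.
\citet{CLNSS23} gave a second such reduction, as an application of their
Reorder-Slice-Compute theorem. They also improved the one-dimensional
algorithm, which brings the bound down to $\tO(d\log^*|X|)$. For small $\delta$
this is nearly optimal, even among improper learners \citep{DS26}.

Both reductions rest on a delicate privacy argument. We give a third one, whose
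privacy proof is a single paragraph and whose whole analysis uses only textbook
tools. Given an $(\eps,\delta)$-private one-dimensional algorithm, it yields an
$(O(\eps\log d),O(\delta\log d))$-private learner. This implies the guarantee
$(O(\eps\log\frac1\delta),(d+2)\delta)$ of \citet{SS21}, with no increase in the
sample size (Corollary~\ref{cor:ss}).

\subsection{Baseline Construction and Earlier Proofs}

Let $X=\{0,\dots,N\}$, and consider rectangles with a corner at the origin, so
that there is one threshold to find on each axis. The one-dimensional primitive
is the following.

\begin{definition}[\citealt{BNSV15}]
An \emph{interior point algorithm} with sample complexity $m$ and failure
probability $\beta$ maps each multiset $D$ of $m$ elements of $X$ to a random
element of $X$ that lies in $[\min D,\max D]$ with probability at least
$1-\beta$.
\end{definition}

The baseline learner described by \citet{SS21} takes, on each axis, an interior
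point of the $m$ largest coordinates of the positive examples. It cuts off at
most $md$ examples. However, one example may take part in all $d$ calls, and
composition then inflates $m$ by a factor of $\sqrt d$.

\paragraph{The earlier proofs.}
Both earlier reductions add noise to the number of points taken on each axis and
delete points before moving to the next axis. \citet{SS21} show, using a tail
bound for an adaptive game, that an example is unlikely to enter many calls
before it is deleted. They then bound the privacy loss over this random set of
calls. In the algorithm of \citet{CLNSS23}, one changed example can displace
others from call to call. Their proof builds a simulator and a data holder that
repeatedly try to synchronize the two executions, and it bounds the number of
attempts.

\paragraph{A failed attempt.}
There is a much cheaper way to get privacy: let each example report to just one
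axis, chosen uniformly at random. Every example then enters at most one call.
Now it is accuracy that fails. An axis sees only a $1/d$ fraction of the data,
so its threshold may cut off about $md$ examples. If different axes cut off
different examples, about $md^2$ are lost in total.

\subsection{Our Solution - A Technical Overview}

We repair this attempt by repeating it. Suppose that each example $x$ chooses
its axis from a distribution of its own, and let $g(x)$ be the mass that this
distribution puts on the axes that end up cutting $x$ off. An axis cuts off at
most $m$ of the examples that reported to it. So, whatever the distributions
are, we expect
\[
  \sum_x g(x)=O(md).
\]
Under the uniform distribution, a lost example may contribute only $1/d$ to this
sum. We would like it to contribute a constant.

To this end we run $O(\log d)$ rounds. After each round, every example
multiplies by $8$ its weight on each axis that cut it off. At the end we output
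the median threshold of each axis. A lost example was then cut off by one and
the same axis in most rounds, so its weight on that axis has grown
exponentially, far beyond its initial total weight $d$. But a round multiplies
its total weight by exactly $1+7g(x)$. Hence $g(x)$ is at least a constant on
average over the rounds, and only $O(md)$ examples are lost.

The weights of an example depend only on that example and on thresholds that
were already computed privately. Each round is therefore exactly as private as
the failed attempt, and there are so few rounds that we can afford to add up
their costs.

\paragraph{Sources of the ideas.}
Applying an interior point algorithm to extreme coordinates is taken from the
baseline above. The comparison of one weight with the total weight is the
standard argument of \citet{LW94}, \citet{Clarkson95} and \citet{FS97}.
Multiplicative weights are also familiar in private data analysis
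\citep{DRV10,HR10}, where the algorithm keeps one distribution over queries or
over the domain; here each example keeps its own distribution over the axes.
Letting individuals redirect a bounded contribution in response to earlier
private outputs appears in the partition selection algorithm of \citet{SDH23}.
Our contribution is to combine these ingredients into a proof of
Theorem~\ref{thm:informal}.

\begin{remark}\label{rem:general}
Like \citet{SS21}, we work with rectangles anchored at the origin. The general
case follows by mapping $x\in X^d$ to
$(x_1,\dots,x_d,N-x_1,\dots,N-x_d)\in X^{2d}$. Every axis-aligned rectangle is
the preimage of an anchored one, and every such preimage is a (possibly empty)
axis-aligned rectangle.
\end{remark}

\section{Preliminaries}

\paragraph{Notations.}
We write $\log$ for $\log_2$. For a classifier $h$, let $\err_{\mathcal P}(h)$ be
its probability of error on a labeled example drawn from $\mathcal P$, and let
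$\err_S(h)$ be the fraction of a sample $S$ that it misclassifies. An algorithm
is an \emph{$(\alpha,\beta)$-PAC learner} for a class $\mathcal H$ with sample
size $n$ if, for every $\mathcal P$ on which some member of $\mathcal H$ has
error zero, its output $h$ on $S\sim\mathcal P^n$ satisfies
$\Pr[\err_{\mathcal P}(h)>\alpha]<\beta$. It is \emph{proper} if always
$h\in\mathcal H$.

Besides the Markov, Chernoff and Hoeffding inequalities, we use three standard
facts.

\begin{theorem}[Basic composition; see \citealt{DR14}]\label{thm:comp}
Suppose that $T$ algorithms are run in sequence on a database, each with fresh
coins, and that each is $(\eps,\delta)$-differentially private for every fixing
of the earlier outputs. Then the sequence of outputs, and any function of it, is
$(T\eps,T\delta)$-differentially private.
\end{theorem}

\begin{theorem}[VC generalization bound; \citealt{BEHW89}]\label{thm:vc}
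There is an absolute constant $C$ with the following property. Let $\mathcal H$
be a finite class of VC dimension at most $d$, let $\alpha,\beta\in(0,\frac12]$,
and let $n\ge\frac C\alpha(d\log\frac1\alpha+\log\frac1\beta)$. For every
$\mathcal P$, with probability at least $1-\beta$ over $S\sim\mathcal P^n$, all
$h\in\mathcal H$ with $\err_S(h)\le\alpha/2$ have
$\err_{\mathcal P}(h)\le\alpha$.
\end{theorem}

\begin{fact}[The median trick]\label{fact:median}
Let $\AAA$ be an $(\eps,\delta)$-differentially private interior point algorithm
with sample complexity $\Delta$ and failure probability $1/4$. For every odd $r$
there is an $(\eps,\delta)$-differentially private interior point algorithm
$\AAA_r$ with sample complexity $r\Delta$ and failure probability $e^{-r/8}$.
\end{fact}

\begin{proof}
Shuffle the input, cut it into $r$ blocks of size $\Delta$, run $\AAA$ on each
block, and return the median. The shuffles of two neighboring inputs can be
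coupled to differ in one position, and hence in one block, which gives privacy.
The median is an interior point unless more than $r/2$ runs fail. By Hoeffding's
inequality this has probability at most $e^{-2r(1/4)^2}$.
\end{proof}

\section{The Algorithm}

\begin{definition}[Axis-aligned rectangles]
For $p\in X^d$, let $h_p:X^d\to\{0,1\}$ be the indicator of the set
$\{x: x_i\le p_i\text{ for all }i\in[d]\}$, and let $\REC=\{h_p:p\in X^d\}$.
\end{definition}

This class has VC dimension at most $d$. Our learner is given below. We write
$S^+$ for the positively labeled points of a sample $S$. Repeated points count
as separate examples, each with its own weights and coins.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm} \Alg

\smallskip
\textbf{Input:} A labeled sample $S$ and parameters $\alpha,\beta$.

\textbf{Tool used:} An interior point algorithm $\AAA$ with sample complexity
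$\Delta\ge1$ and failure probability $1/4$.

\textbf{Parameters:} $k=1+\lfloor\log_4 d\rfloor$, so that $d<4^k$; \
$T=2k-1$; \ $\gamma=\alpha\beta/400$; \ $r$ is the least odd integer with
$2e^{-r/8}\le\gamma$; \ $m=r\Delta$.

\begin{enumerate}[leftmargin=18pt,itemsep=2pt]
\item Set $w_x(i)=1$ for all $x\in S^+$ and $i\in[d]$.
\item For $t=1,\dots,T$:
  \begin{enumerate}[itemsep=2pt]
  \item Give each axis a new bucket containing $m$ zeros.
  \item Each $x\in S^+$ independently picks one axis $i$, with probability
        $\pi^t_x(i)=w_x(i)/\sum_j w_x(j)$, and puts $x_i$ into bucket $i$.
  \item For each $i$, let $q^t_i$ be the output of $\AAA_r$ on the $m$ largest
        values in bucket $i$.
  \item For all $x$ and $i$ with $x_i>q^t_i$, multiply $w_x(i)$ by $8$.
  \end{enumerate}
\item Return $h_p$, where $p_i$ is the median of $q^1_i,\dots,q^T_i$.
\end{enumerate}
\end{minipage}}
\end{center}

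\begin{theorem}\label{thm:main}
Let $\eps,\delta\ge0$ and $\alpha,\beta\in(0,\frac12]$. Let $\AAA$ be an
$(\eps,\delta)$-differentially private interior point algorithm with sample
complexity $\Delta$ and failure probability $1/4$. Then \Alg\ is
$(2T\eps,2T\delta)$-differentially private, where $T=2\lfloor\log_4d\rfloor+1$,
and it is a proper $(\alpha,\beta)$-PAC learner for $\REC$ with sample size
\[
  O\left(\Delta\cdot\frac d\alpha\cdot\log\frac1{\alpha\beta}\right).
\]
\end{theorem}

In particular, \Alg\ has all the guarantees that \citet[Theorem~3.2]{SS21} state
for their algorithm \texttt{RandMargins}.

\begin{corollary}\label{cor:ss}
Let $\alpha\le\frac12$, $\beta\le\frac14$ and $0<\delta<e^{-2}$. Given an
$(\eps,\delta)$-differentially private interior point algorithm with sample
complexity $\Delta$ and failure probability $\beta$, \Alg\ is a
$\left(3\eps\log\frac1\delta,\,(d+2)\delta\right)$-differentially private
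$(\alpha,\beta)$-PAC learner for $\REC$ with sample size
$O\left(\Delta\cdot\frac d\alpha\log\frac1\alpha\log\frac1\beta\right)$.
\end{corollary}

\begin{proof}
For the sample size, $\log\frac1{\alpha\beta}\le2\log\frac1\alpha\log\frac1\beta$.
Since $4j\le4^j$ for all integers $j\ge0$, we have
$2T=4\lfloor\log_4d\rfloor+2\le d+2$. If $(d+2)\delta\ge1$, the privacy
requirement is vacuous. Otherwise $d<1/\delta$, and so
$2T\le2\log d+2\le3\log\frac1\delta$.
\end{proof}

\begin{remark}
For $\eps,\delta\in(0,1)$, \citet{KLMNS20} give an
$(\eps,\delta)$-differentially private interior point algorithm with failure
probability $1/10$ and sample complexity
$\tO\left(\frac1\eps\log^{1.5}(\frac1\delta)(\log^*|X|)^{1.5}\right)$. This is
the same black box that \citet{SS21} use. Running it with parameters
$(\frac\eps{2T},\frac\delta{2T})$ in Theorem~\ref{thm:main} gives an
$(\eps,\delta)$-differentially private learner with sample size
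$\tO\left(\frac d{\alpha\eps}\log^{1.5}(\frac1\delta)\log(\frac1\beta)(\log^*|X|)^{1.5}\right)$.
With Remark~\ref{rem:general}, this proves Theorem~\ref{thm:informal}. Using the
interior point algorithm of \citet{CLNSS23} instead recovers their bound
$\tO(d\log^*|X|)$.
\end{remark}

Theorem~\ref{thm:main} is the conjunction of the next two lemmas, which are
proved in Sections~\ref{sec:privacy} and~\ref{sec:utility} under its hypotheses.

\begin{lemma}\label{lem:privacy}
\Alg\ is $(2T\eps,2T\delta)$-differentially private.
\end{lemma}

\begin{lemma}\label{lem:utility}
\Alg\ is an $(\alpha,\beta)$-PAC learner for $\REC$ with sample size
$O\left(\Delta\cdot\frac d\alpha\log\frac1{\alpha\beta}\right)$.
\end{lemma}

\section{Privacy Analysis}\label{sec:privacy}

\begin{proof}[Proof of Lemma~\ref{lem:privacy}]
Fix neighboring samples, not necessarily realizable, a round $t$, and the
earlier outputs $q^1,\dots,q^{t-1}$. The distribution $\pi^t_x$ is then a
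function of $x$ alone. We may therefore couple the two executions of round $t$
so that every example common to both samples picks the same axis in both.
Condition on all the picks. The remaining example adds at most one value to one
bucket in each execution, so at most two buckets differ. In such a bucket, the
input to $\AAA_r$ in both executions contains the $m-1$ largest of the values
supplied by the zeros and the common examples, so the two inputs are equal or
neighboring. Hence the two conditional distributions of $q^t$ satisfy the
$(2\eps,2\delta)$ privacy inequality, and averaging over the picks preserves it.
Now apply Theorem~\ref{thm:comp} to the $T$ rounds.
\end{proof}

\section{Utility}\label{sec:utility}

Fix a sample $S$ of size $n$ labeled by some $h_{p^*}\in\REC$. Define the
\emph{load} of axis $i$ in round $t$ as
\[
  L^t_i=\sum_{x\in S^+:\;x_i>q^t_i}\pi^t_x(i).
\]
Call the pair $(t,i)$ \emph{good} if $q^t_i\le p^*_i$ and $L^t_i\le2m$, and
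\emph{bad} otherwise. We show that bad pairs are rare, and that the total load
bounds the number of lost examples.

\begin{claim}\label{claim:good}
Conditioned on any outcome of the rounds before $t$, the pair $(t,i)$ is bad
with probability at most $\gamma$.
\end{claim}

\begin{proof}
The conditioning fixes the distributions $\pi^t_x$. Let $u$ be the least element
of $X$ with $\sum_{x\in S^+:\,x_i>u}\pi^t_x(i)\le2m$. The pair is good whenever
$u\le q^t_i\le p^*_i$.

We claim that bucket $i$ contains at least $m$ values that are at least $u$,
except with probability $e^{-m/4}$. If $u=0$, the zeros suffice. If $u>0$, the
number of such values is a sum of independent indicators, and its mean $\mu$
exceeds $2m$ by the minimality of $u$. By the Chernoff bound, it falls below
$\mu/2$ with probability at most $e^{-\mu/8}\le e^{-m/4}$.

No value in the bucket exceeds $p^*_i$. So, outside this exceptional event, all
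$m$ inputs of $\AAA_r$ lie in $[u,p^*_i]$, and so does $q^t_i$ unless $\AAA_r$
fails. The total failure probability is at most $e^{-m/4}+e^{-r/8}\le\gamma$.
\end{proof}

\begin{claim}\label{claim:weights}
In every execution, $h_p$ rejects at most $\frac{22}T\sum_{t,i}L^t_i$ examples of
$S^+$.
\end{claim}

\begin{proof}
For $x\in S^+$, let $g_t(x)=\sum_{i:\,x_i>q^t_i}\pi^t_x(i)$ and
$G(x)=\sum_tg_t(x)$, so that $\sum_xG(x)=\sum_{t,i}L^t_i$. The total weight
$\sum_iw_x(i)$ starts at $d<4^k$, and round $t$ multiplies it by
$1+7g_t(x)\le e^{7g_t(x)}$. If $h_p$ rejects $x$, then $x_i$ exceeds the median
$p_i$ for some $i$, so $x_i>q^t_i$ in at least $k$ rounds. At the end, therefore,
\[
  8^k\;\le\;w_x(i)\;\le\;4^k\,e^{7G(x)}.
\]
Thus every rejected $x$ has $G(x)\ge\frac{k\ln2}7\ge\frac k{11}\ge\frac T{22}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:utility}]
Assume that $n\ge200\,md/\alpha$.

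\emph{Negative examples.} If $p_i>p^*_i$, then $(t,i)$ is bad for at least $k$
rounds $t$. By Claim~\ref{claim:good}, a given axis is bad in $k$ given rounds
with probability at most $\gamma^k$. There are fewer than $4^k$ axes and fewer
than $4^k$ sets of rounds. So, except with probability
$(16\gamma)^k\le\beta/4$, we have $p_i\le p^*_i$ for all $i$, and $h_p$ rejects
every negative example.

\emph{Positive examples.} Let $Z=\sum_{(t,i)\text{ bad}}\sum_{x\in S^+}\pi^t_x(i)$,
so that $\sum_{t,i}L^t_i\le2mdT+Z$. Each $\pi^t_x$ is a probability distribution
determined by the rounds before $t$, so Claim~\ref{claim:good} gives
$\mathbb E[Z]\le\gamma nT$. By Markov's inequality,
$Z\le4\gamma nT/\beta=\alpha nT/100$ except with probability $\beta/4$. In that
case, by Claim~\ref{claim:weights}, the number of positive examples that $h_p$
rejects is at most
\[
  44\,md+0.22\,\alpha n\;\le\;\alpha n/2 .
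\]

\emph{Generalization.} We have shown that, on every realizable sample,
$\err_S(h_p)\le\alpha/2$ except with probability $\beta/2$. If also
$n\ge\frac C\alpha(d\log\frac1\alpha+\log\frac4\beta)$, then
Theorem~\ref{thm:vc} gives
$\Pr[\err_{\mathcal P}(h_p)>\alpha]\le\frac\beta2+\frac\beta4<\beta$. Since
$m=O(\Delta\log\frac1{\alpha\beta})$, both requirements on $n$ are met by a
sample of the stated size.
\end{proof}

\end{document}
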